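# On the Computability of Generative Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generative complexity of a stationary process is the least entropy of the internal state of a hidden Markov model that generates the process exactly. We prove that it is computable for every process given by a finite hidden Markov model, and that a nearly minimal generator can be constructed. In general this generator cannot be finite: there are finite hidden Markov processes of arbitrarily small generative complexity for which every finite generator has arbitrarily large entropy. Approximating generative complexity within any constant is PSPACE-hard. If the process is given by an observable operator model, no algorithm approximates it at all, even for processes generated by a finite-dimensional quantum memory.

*Keywords:* hidden Markov models, generative complexity, computational mechanics, observable operator models, computability

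## Contents

1. Introduction
2. Generators and their memory
3. Constructing a nearly minimal generator
4. Could the construction be simpler?
5. Conclusions

A. Appendix: Comparing automata with exponential slack

# 1 Introduction

## 1.1 Minimal generators and their construction

Computational mechanics assigns to a stationary process its $\varepsilon$-machine, the smallest model whose state is a sufficient statistic of the past [Crutchfield and Young, 1989, Shalizi and Crutchfield, 2001]. It was shown in [Löhr and Ay, 2009a] that sufficiency is not needed for sampling the future given the past. Every hidden Markov model (HMM) of the process can serve this purpose, sometimes with far less memory. The least state entropy of such a model, with countably many states allowed, is the *generative complexity* $C_g$ of [Löhr, 2012].

Löhr and Ay ask how much memory the generation of a process requires, and whether the best model can be constructed. They name the difficulty of this construction as the first drawback of their approach. Minimal generators have since been found for binary Markov chains [Ruebeck et al., 2018]. To our knowledge, no general procedure was known, however slow, even for processes with a finite $\varepsilon$-machine. We prove three results.

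1. **Generative complexity is computable for finite HMMs** (Theorem 3.7). From any finite HMM with rational entries one can compute $C_g$ to any accuracy, together with an exact generator that is minimal up to that accuracy. No positivity, mixing or ergodicity is assumed.
2. **Finite generators do not suffice** (Theorem 4.4). For every $K$ there is a process with a finite HMM and $C_g<1/K$, all of whose finite HMMs have entropy greater than $K$. A search through the finite models of a process therefore converges, in general, to the wrong number.
3. **The first result is close to the limit of what is possible** (Theorem 4.5). Distinguishing $C_g<1/K$ from $C_g>K$ is PSPACE-hard for finite HMMs. It is undecidable for observable operator models (OOMs), even for those that describe a finite-dimensional quantum generator.

## 1.2 The idea of the proofs

Lower bounds on $C_g$ can be read from the probabilities of finitely many words, by a compactness argument. Upper bounds cannot, as the following example shows.

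**Example 1.1.** Suppose that every letter has probability at least $p>0$ and that some word has probability zero. If an HMM of the process had a state of probability greater than $1-p/2$, it would stay in this state during one step with probability greater than $1-p$. The state would then carry a loop for every letter and could emit every word. Hence $C_g\ge-\ln(1-p/2)$, however long the forbidden word is. ◊

An upper bound thus makes an assertion about all words. We have to certify it by finite data, although the best generator may be infinite and bear no resemblance to the given one.

The main step is to show that one can switch *exactly* between a finite model and any other generator of the same process. In a minimal linear representation, the matrix of a typical long word is close to rank one. The state cone of a finite HMM is polyhedral, and this allows us to subtract almost all of the rank-one part without losing positivity. Between two occurrences of this part, the output can be delegated to the other generator.

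We then truncate the resulting hybrid to finitely many states and produce the missing probability by storing whole words. The truncated model is legitimate if certain inequalities hold between finite weighted automata. Such inequalities are undecidable in general [Paz, 1971]. Here we can arrange an exponential slack, and a theorem of Colcombet and Daviaud then verifies them.

The second result rests on the inequality $2^{i-j}+2^{j-i}\ge1$, which holds although neither summand is bounded away from zero. A countable generator can use it to split off a memoryless part of a process, while a finite generator cannot. The third result combines the same splitting with Example 1.1. In both cases, masking the output by inner products turns a constant gap into an arbitrary one.

## 1.3 Earlier work: Common entropy, realizations, and automata

The one-step analogue of $C_g$ is the *common entropy* of two finite random variables [Kumar et al., 2014]. Its minimum is attained with a bounded number of memory states, so computing it is a finite-dimensional problem. This problem is NP-hard at inverse polynomial accuracy [Bruno and Vaccaro, 2026]. The bound on the number of states underlies the analysis of [Ruebeck et al., 2018], and Theorem 4.4 shows that it has no counterpart for general hidden Markov processes. For the number of states needed in approximate generation, see [Feng and Meng, 2026]. For dimension bounds on quantum generators, see [Riechers and Elliott, 2025].

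Several of our tools have well-known sources. The invariant polyhedral cone is that of [Heller, 1965]. Subtracting a rank-one part is the splitting technique of [Athreya and Ney, 1978, Nummelin, 1978], and products of nearly rank one appear in filtering theory [Kochman and Reeds, 2006]. Making a dominated approximation exact by a rare and expensive correction is a device from [Kumar et al., 2014, Yu and Tan, 2020]. Concentrating the independent part of a process in one state goes back to an example in [Löhr and Ay, 2009b].

The masking uses the inner product extractor of [Chor and Goldreich, 1988]. Arguments with dominant poles are classical for positive rational series [Salomaa and Soittola, 1978], and related obstructions to finite realizations occur in [Fanizza et al., 2022]. Undecidability of the occurrence of quantum measurement sequences is due to [Eisert et al., 2012].

# 2 Generators and their memory

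## 2.1 Models of a process

Let $X_{\mathbb Z}$ be a stationary process with finite alphabet $\mathsf D$, and put $P(w):=\mathbb P(X_{[1,|w|]}=w)$ for $w\in\mathsf D^*$. The set of non-empty words is $\mathsf D^+$. For matrices $(A_x)_{x\in\mathsf D}$ we write $A_w:=A_{w_1}\cdots A_{w_n}$ and $A:=\sum_xA_x$. Inequalities between matrices are entrywise, and $\mathbf 1$ is a column of ones.

**Definition 2.1 (generative complexity).** A *generator* is a family of non-negative matrices $(G_x)_{x\in\mathsf D}$, indexed by a countable set $\mathsf M$, such that $G$ is stochastic. Together with a probability vector $\pi$ it is an *HMM of* $X_{\mathbb Z}$ if

$$\pi G=\pi\qquad\text{and}\qquad \pi G_w\mathbf 1=P(w)\quad\text{for all }w\in\mathsf D^*.$$

The *generative complexity* $C_g(X)$ is the infimum of $H(\pi)=-\sum_m\pi(m)\ln\pi(m)$ over all HMMs of $X_{\mathbb Z}$.

We discard states with $\pi(m)=0$. An HMM defines a stationary process $(M_{\mathbb Z},X_{\mathbb Z})$, where $X_t$ is emitted during the step from $M_{t-1}$ to $M_t$. By [Löhr and Ay, 2009a, Proposition A.4], it is also a predictive model whose memory has distribution $\pi$.

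An *OOM* of $X_{\mathbb Z}$ is a representation $P(w)=\rho\tau_we$ by finite real matrices $\tau_x$, a row $\rho$ and a column $e$ [Jaeger, 2000]. A model is *rational* if all its entries are.

A *quantum generator* consists of a density matrix $\sigma$ and finitely many operators $E_{x,j}$ on a finite-dimensional Hilbert space, with $\sum_{x,j}E_{x,j}^*E_{x,j}=I$, such that

$$P(x_1\cdots x_n)=\operatorname{tr}\,\mathcal E_{x_n}\circ\cdots\circ\mathcal E_{x_1}(\sigma),\qquad \mathcal E_x(\sigma):=\sum_jE_{x,j}\sigma E_{x,j}^*.$$

We call a function $f$ on words *recognizable* if $f(w)=\alpha A_w\omega$ with finite rational matrices and vectors. It is *positively recognizable* if these can be taken non-negative. Both classes are closed under sums and pointwise products. Algorithms always receive such a representation as input.

It is convenient to express entropy through

$$\Psi(p):=p-p\ln p,\qquad\text{so that}\qquad H(\pi)=\sum_m\Psi(\pi(m))-1 .$$

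The function $\Psi$ is continuous, increasing and concave on $[0,1]$, with $\Psi(0)=0$ and $\Psi(1)=1$. In particular,

$$p_1+\dots+p_n\le s\le1\qquad\Longrightarrow\qquad\sum_{i}\Psi(p_i)\le s\Bigl(1+\ln\frac ns\Bigr).\tag{1}$$

## 2.2 Certifying lower bounds

The following is an effective form of the lower semi-continuity of $C_g$ proved in [Löhr, 2012].

**Proposition 2.2 (lower bounds).** *If $C_g(X)$ is finite, the infimum is attained. There is an algorithm that, given a rational OOM of $X_{\mathbb Z}$ and a rational number $q$, halts if and only if $C_g(X)>q$.*

*Proof.* We may assume $q\ge0$. For $n\ge2$, let $\Sigma_n(q)$ be the following system in the unknowns $\pi\in[0,1]^n$ and $G_x\in[0,1]^{n\times n}$:

$$\pi(1)\ge\dots\ge\pi(n),\qquad\pi\mathbf 1\le1,\qquad G\mathbf 1\le\mathbf 1,\qquad\pi G\le\pi,\qquad-\sum_m\pi(m)\ln\pi(m)\le q,\tag{2}$$

$$\pi G_w\mathbf 1\ \ge\ P(w)-\frac{(|w|+1)\,q}{\ln n}\qquad\text{for }|w|\le n .$$

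Suppose that (2) holds, with finitely or countably many states, and let $l\ge2$. Each state $m>l$ has $\pi(m)\le1/l$, so these states have total mass at most $q/\ln l$. The paths that visit them therefore contribute at most $(|w|+1)q/\ln l$ to $\pi G_w\mathbf 1$. Consequently, an HMM of entropy at most $q$, restricted to its $n$ most probable states and padded with zeros if necessary, solves $\Sigma_n(q)$.

Conversely, let all $\Sigma_n(q)$ be solvable, and take an entrywise limit of solutions along a subsequence. It satisfies (2) by Fatou's lemma. The preceding estimate, with $n\to\infty$ and then $l\to\infty$, gives $\pi G_w\mathbf 1\ge P(w)$ for all $w$. Summing over the words of each length forces equality throughout. In particular $\pi\mathbf 1=1$, $\pi G=\pi$, and $G$ is stochastic on the support of $\pi$. The limit is thus an HMM of entropy at most $q$.

For each $n$, the set of real $q$ for which $\Sigma_n(q)$ is solvable is closed. Hence the infimum is attained, and $C_g(X)>q$ holds if and only if some $\Sigma_n(q)$ is unsolvable. Each system consists of finitely many non-strict inequalities on a cube, between computable functions with explicit moduli of continuity. Its unsolvability is therefore detected on a sufficiently fine grid. □

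# 3 Constructing a nearly minimal generator

Throughout this section, $X_{\mathbb Z}$ is given by a finite rational HMM $(T,\pi_0)$.

## 3.1 Networks

Let $\mathsf R$ be the span of the rows $\pi_0T_w$, and let $\mathsf R_0:=\{y\in\mathsf R\mid yT_w\mathbf 1=0\text{ for all }w\}$. In a rational basis of $\mathsf R/\mathsf R_0\cong\mathbb R^d$, the given model induces an OOM $(\rho,\tau_x,e)$ with $\rho\tau=\rho$ and $\tau e=e$. It is *minimal*: the rows $\rho\tau_w$ span $\mathbb R^d$, and so do the columns $\tau_we$.

Let $\mathsf C\subseteq\mathbb R^d$ be the image of the set of non-negative vectors in $\mathsf R$. It is a rational polyhedral cone that contains $\rho$ and satisfies $\mathsf C\tau_x\subseteq\mathsf C$. Moreover, $ye>0$ for every non-zero $y\in\mathsf C$. We can therefore compute a rational $N\times d$ matrix $\Lambda$ and a rational matrix $\Phi$ such that

$$\mathsf C=\{\nu\Lambda\mid\nu\ge0\}=\{y\mid y\Phi\ge0\},\qquad\Lambda e=\mathbf 1 .$$

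A $d\times d$ matrix $S$ is *$\mathsf C$-positive* if $\Lambda S\Phi\ge0$. In this case there is a non-negative $N\times N$ matrix $\widehat S$ with $\widehat S\Lambda=\Lambda S$. We fix rational matrices $\widehat\tau_x$ of this kind. Finally,

$$\Pi:=\{\nu\ge0\mid\nu\Lambda=\rho\}$$

is a non-empty rational polytope of probability vectors on $\mathsf I:=\{1,\dots,N\}$.

We shall cut the output into blocks of independent lengths. The length distribution $\ell$ always has the form

$$\ell(2k+n)=\delta(1-\delta)^n\quad(n\ge0),\qquad\ell(n)=0\quad(n<2k),\tag{3}$$

with an integer $k\ge1$ and a rational $\delta\in\,]0,1[$. Its mean satisfies $\bar\ell\ge1/\delta$.

**Definition 3.1 (network).** A *network* $Q$ consists of a distribution $\ell$ as in (3) and non-negative matrices $(Q_x)_{x\in\mathsf D}$ indexed by a countable set containing $\mathsf I$. We view them as a graph with labelled, weighted edges. The elements of $\mathsf I$ are *ports*, and the other vertices are *inner*.

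An *excursion* is a path of positive length from a port to a port, with only inner vertices in between. Its weight is the product of its edge weights. Let $Q[z]_{ij}$ be the total weight of the excursions from $i$ to $j$ with label $z$; we require it to be finite. The network is *exact* if

$$Q[z]\Lambda=\ell(|z|)\,\Lambda\tau_z\qquad\text{for all }z\in\mathsf D^+,$$

and *admissible* if

$$Q[z]\Lambda\Phi\le\ell(|z|)\,\Lambda\tau_z\Phi\qquad\text{for all }z\in\mathsf D^+.\tag{4}$$

Admissibility says that the rows of $\ell(|z|)\Lambda\tau_z-Q[z]\Lambda$ lie in $\mathsf C$. Multiplying by $e$ gives

$$\sum_{|z|=n}Q[z]\mathbf 1\le\ell(n)\mathbf 1,\tag{5}$$

with equality for exact networks.

**Definition 3.2 (cost).** Let $Q$ be admissible and let $m$ be an inner vertex. Let $n_i(m)$ be the sum, over all excursions from $i$, of the weight times the number of visits to $m$. Put

$$p(m):=\frac1{\bar\ell}\,\max_{\nu\in\Pi}\sum_i\nu_i\,n_i(m),\qquad c(Q):=N\Psi(1/\bar\ell)+\sum_{m\text{ inner}}\Psi(p(m))-1 .$$

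Note that $p(m)\le1$ by (5).

**Lemma 3.3 (network as generator).** *Every exact network $Q$ yields an HMM of $X_{\mathbb Z}$ with entropy at most $c(Q)$.*

*Proof.* Delete the inner vertices that lie on no excursion of positive weight. Put $h=1$ on the ports. For inner $m$, let $h(m)$ be the total weight of the paths that start at $m$ and end at their first port. The excursions from each port have total weight one, so $0<h<\infty$, and

$$G_x(m,m'):=Q_x(m,m')\,h(m')/h(m)$$

is a generator with the same excursion weights as $Q$.

Start it on the ports with a distribution $\nu\in\Pi$. The first $r$ excursions have labels $z_1,\dots,z_r$ with probability

$$\nu\,Q[z_1]\cdots Q[z_r]\,\Lambda e=\ell(|z_1|)\cdots\ell(|z_r|)\,P(z_1\cdots z_r).$$

Hence the output has the distribution of $X_{\mathbb N}$ and is independent of the length $L$ of the first excursion.

Since $\rho\tau=\rho$, the matrix $\sum_zQ[z]$ maps $\Pi$ into itself. Choose $\nu$ to be a fixed point. Then $M_0$ and $M_L$ have the same distribution, so

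$$\pi(m):=\frac1{\bar\ell}\sum_{t\ge0}\mathbb P_\nu(M_t=m,\ L>t)$$

is an invariant probability vector. By the Markov property and the independence just shown,

$$\pi G_w\mathbf 1=\frac1{\bar\ell}\sum_{t\ge0}\mathbb P_\nu(L>t)\,P(w)=P(w).$$

Finally, $\pi\le1/\bar\ell$ on the ports and $\pi\le p$ on the inner vertices. Thus $H(\pi)\le c(Q)$. □

## 3.2 Switching between two generators

The next proposition provides entrances $U_v$ into an arbitrary HMM of the process, and exits $V_v$ from it. The matrices $S_v,R_v,U_v,V_v$ are indexed by words but are not products. Their sums over $v$ are denoted by $S,R,U,V$.

**Proposition 3.4 (switching).** *Let $(G,\pi)$ be any HMM of $X_{\mathbb Z}$, with state set $\mathsf M$, and let $0<\eta<\frac12$. There exist $k\ge1$ and, for every $v\in\mathsf D^k$, a decomposition $\tau_v=S_v+R_v$, a non-negative $\mathsf I\times\mathsf M$ matrix $U_v$ and a non-negative $\mathsf M\times\mathsf I$ matrix $V_v$ with the following properties.*

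1. *$S_v$ and $R_v$ are $\mathsf C$-positive, and $\rho Re\le2\eta$.*
2. *$U_vG_wV_{v'}\Lambda=\Lambda S_v\tau_wS_{v'}$ for all $v,v'\in\mathsf D^k$ and $w\in\mathsf D^*$.*
3. *$\nu U\le\pi$ for all $\nu\in\Pi$, and $V\mathbf 1\le\mathbf 1$.*

*Proof.* We work with the stationary process $(M_{\mathbb Z},X_{\mathbb Z})$ of $(G,\pi)$.

*Step 1: Past and future in the two models.* Define random rows $a_t$ and columns $b_t$ by

$$a_t(m):=\mathbb P(M_t=m\mid X_{\le t}),\qquad b_t(m):=\mathbb P(M_t=m\mid X_{>t})/\pi(m).$$

Their counterparts in the OOM are

$$\mu_t:=\lim_{n\to\infty}\frac{\rho\,\tau_{X_{[t-n+1,t]}}}{P(X_{[t-n+1,t]})},\qquad\varphi_t:=\lim_{n\to\infty}\frac{\tau_{X_{[t+1,t+n]}}\,e}{P(X_{[t+1,t+n]})}.$$

By minimality and martingale convergence, these limits exist almost surely, are bounded, and satisfy

$$\mu_t\tau_ue=\mathbb P(X_{[t+1,t+|u|]}=u\mid X_{\le t}),\qquad\rho\tau_s\varphi_t=\mathbb P(X_{[t-|s|+1,t]}=s\mid X_{>t})\tag{6}$$

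for all words $s,u$. Moreover, $\mu_t\in\mathsf C$, $\mu_te=1$, $\Lambda\varphi_t\ge0$ and $\rho\varphi_t=1$. We claim that for all $t$, all words $w$ and all bounded random variables $f,g$,

$$\mathbb E[fa_t]\;G_w\;\mathbb E[gb_0]=\mathbb E[f\mu_t]\;\tau_w\;\mathbb E[g\varphi_0].\tag{7}$$

First let $f$ and $g$ be the indicators of $\{X_{[t-|s|+1,t]}=s\}$ and $\{X_{[1,|u|]}=u\}$. The four expectations are then $\pi G_s$, $G_u\mathbf 1$, $\rho\tau_s$ and $\tau_ue$, the last two by (6) and minimality. So both sides equal $P(swu)$.

In general, $|\mathbb E[fa_t]|\le\|f\|_\infty\pi$ and $|\mathbb E[gb_0]|\le\|g\|_\infty\mathbf 1$. A monotone class argument in each variable therefore extends (7) to bounded functions $f$ of $X_{\le t}$ and $g$ of $X_{>0}$. Arbitrary $f$ and $g$ can be replaced by their conditional expectations given $X_{\le t}$ and $X_{>0}$, respectively. This proves (7).

*Step 2: Long words have nearly rank one.* Put $W_k:=\tau_{X_{[1,k]}}/P(X_{[1,k]})$. We show that

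$$W_k-\varphi_0\mu_k\longrightarrow0\qquad\text{in }L^1\text{ as }k\to\infty.\tag{8}$$

By minimality, it suffices to prove this after multiplying by $\rho\tau_s$ on the left and $\tau_ue$ on the right. Let $\mathcal F_k:=\sigma(X_{[1,k]})$, $\xi:=\rho\tau_s\varphi_0$ and $B_k:=\{X_{[k+1,k+|u|]}=u\}$. By (6),

$$\rho\tau_sW_k\tau_ue=\mathbb E[\xi1_{B_k}\mid\mathcal F_k],\qquad\rho\tau_s\varphi_0\mu_k\tau_ue=\xi\,\mathbb P(B_k\mid X_{\le k}).$$

The $L^1$-distance between these variables is at most

$$2\,\bigl\|\xi-\mathbb E[\xi\mid\mathcal F_k]\bigr\|_1+\bigl\|\mathbb P(B_k\mid\mathcal F_k)-\mathbb P(B_k\mid X_{\le k})\bigr\|_1 .$$

Both terms tend to zero by martingale convergence, the second after shifting time by $k$.

*Step 3: From approximation to domination.* Let $E$ be the event

$$\Lambda W_k\Phi\ \ge\ (1-\eta)\,(\Lambda\varphi_0)(\mu_k\Phi).\tag{9}$$

The vectors $\Lambda\varphi_0$ and $\mu_k\Phi$ have finitely many entries, all non-negative, and the distribution of each vector is independent of $k$. So there is $\gamma>0$ such that, for every $k$, with probability at least $1-\eta/2$ none of these entries lies in $]0,\gamma[$. By (8), we can fix $k$ such that, with probability at least $1-\eta/2$, all entries of $\Lambda(W_k-\varphi_0\mu_k)\Phi$ are at least $-\eta\gamma^2$.

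Suppose both events occur. Then every entry of $(\Lambda\varphi_0)(\mu_k\Phi)$ is either zero or at least $\gamma^2$. In the first case, (9) holds at this entry because its left-hand side is non-negative. In the second case, it holds by the error bound. Hence $\mathbb P(E)\ge1-\eta$.

*Step 4: The matrices.* Let $\chi_v:=(1-\eta)1_{E\cap\{X_{[1,k]}=v\}}$ and define

$$S_v:=\mathbb E[\chi_v\,\varphi_0\mu_k],\qquad R_v:=\tau_v-S_v,\qquad U_v:=\mathbb E[\chi_v\,\Lambda\varphi_0\,a_k].$$

The rows of $\mathbb E[\chi_v\,b_0\mu_k]$ lie in $\mathsf C$, so this matrix equals $V_v\Lambda$ for some $V_v\ge0$.

By (9), we have $0\le\Lambda S_v\Phi\le\Lambda\tau_v\Phi$. Also $\rho Se=(1-\eta)\mathbb P(E)\ge1-2\eta$. This proves 1.

Entry $(i,j)$ of assertion 2 is (7) with $t=k$, $f=\chi_v(\Lambda\varphi_0)_i$ and $g=\chi_{v'}(\mu_k)_j$.

For 3, put $\chi:=\sum_v\chi_v\le1$. Since $\nu\Lambda\varphi_0=1$ and $\mu_ke=1$, we obtain $\nu U=\mathbb E[\chi a_k]\le\pi$ and $V\mathbf 1=V\Lambda e=\mathbb E[\chi b_0]\le\mathbf 1$. □

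**Proposition 3.5 (generative complexity as network cost).** *$C_g(X)$ is the infimum of $c(Q)$ over all exact networks.*

*Proof.* One inequality is Lemma 3.3. For the other, take an HMM $(G,\pi)$ of finite entropy. Apply Proposition 3.4, and let $\ell$ be given by (3) with the resulting $k$ and some $\delta$.

To the triple $(U_v,G_x,V_v)$ we associate a *branch*, consisting of three parts.

- From each port $i$ and for each $v\in\mathsf D^k$, a path of weight one spells the first $k-1$ letters of $v$. From its end, an edge with the last letter of $v$ and weight $U_v(i,m)$ leads to each $m\in\mathsf M$.
- The *middle* vertices $m\in\mathsf M$ are joined by the edges $(1-\delta)G_x$.
- For each $v\in\mathsf D^k$ and each port $j$, a path of weight one spells the last $k-1$ letters of $v$ and ends in $j$. Its start is reached from each $m\in\mathsf M$ by an edge with the first letter of $v$ and weight $\delta V_v(m,j)$.

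For the word $vwv'$ with $|v|=|v'|=k$, the branch has excursion matrix $\delta(1-\delta)^{|w|}U_vG_wV_{v'}$.

Let $Q$ consist of three branches that share only their ports, associated with

$$(U_v,G_x,V_v),\qquad(\widehat R_v,\widehat\tau_x,\widehat\tau_v),\qquad(\widehat S_v,\widehat\tau_x,\widehat R_v).$$

This network is exact, by assertion 2 and the identity

$$S_v\tau_wS_{v'}+R_v\tau_w\tau_{v'}+S_v\tau_wR_{v'}=\tau_{vwv'}.$$

Let $\nu\in\Pi$. For a middle vertex $m$ of the first branch, assertion 3 gives

$$\sum_i\nu_in_i(m)=\sum_{s,t\ge0}\delta(1-\delta)^{s+t}\,(\nu UG^s)(m)\,(G^tV\mathbf 1)(m)\le\frac{\pi(m)}\delta .$$

Thus $p(m)\le\pi(m)$.

In the other two branches, sum the corresponding formula over the $N$ middle vertices. The product of the last two factors becomes, respectively,

$$\rho R\tau^{s+t+k}e=\rho Re\qquad\text{and}\qquad\rho S\tau^{s+t}Re\le\rho\tau^{k+s+t}Re=\rho Re .$$

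So these $2N$ vertices have $p(m)\le2\eta$.

There remain at most $6kN|\mathsf D|^k$ inner vertices. Each is visited at most once per excursion and has $p(m)\le\delta$. Altogether,

$$c(Q)\le H(\pi)+2N\Psi(2\eta)+\bigl(N+6kN|\mathsf D|^k\bigr)\Psi(\delta).$$

Choose first $\eta$ and then $\delta$ small. □

## 3.3 Finite certificates

Let $Q$ be a finite admissible network with rational weights. For every $z$, linear programming gives a non-negative rational matrix $r[z]$ with

$$r[z]\Lambda=\ell(|z|)\Lambda\tau_z-Q[z]\Lambda .$$

Whenever $r[z]_{ij}>0$, add a path from $i$ to $j$ through new vertices that spells $z$. Give its first edge weight $r[z]_{ij}$ and its other edges weight one. The resulting *completion* of $Q$ is exact. On the new path,

$$p(m)\le r[z]_{ij}\le\Delta_i(z):=\bigl(\ell(|z|)\Lambda\tau_ze-Q[z]\mathbf 1\bigr)_i ,$$

while $p$ is unchanged on the old vertices. The cost of the completion is therefore at most

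$$c^+(Q):=c(Q)+N\sum_{i\in\mathsf I}\ \sum_{z\in\mathsf D^+}|z|\,\Psi(\Delta_i(z)).\tag{10}$$

**Lemma 3.6 (finite networks suffice as certificates).**

1. *For a finite admissible rational network $Q$, the number $c^+(Q)$ can be computed to any accuracy. The generator that Lemma 3.3 assigns to its completion has computable rational transition probabilities.*
2. *For every $q>C_g(X)$ there are a finite rational network $Q$ and a rational $\theta\in\,]0,1[$ such that $c^+(Q)<q$ and*

$$Q[z]\Lambda\Phi\le\theta^{|z|}\,\ell(|z|)\,\Lambda\tau_z\Phi\qquad\text{for all }z\in\mathsf D^+.\tag{11}$$

*Proof.*

1. Delete the inner vertices that lie on no excursion of positive weight. The total excursion weight is finite, so the weight matrix on the remaining inner vertices has spectral radius less than one. Hence $h(m)$ and $n_i(m)$ are obtained by rational linear algebra, and $p(m)$ by linear programming. On the added paths, $h=1$. This gives $c(Q)$ and the transition probabilities.

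For the series in (10), note that $\Delta_i(z)\le\ell(|z|)(\Lambda\tau_ze)_i$. By (1), for $n\ge2k$,

$$\sum_{|z|=n}\Psi\bigl(\ell(n)(\Lambda\tau_ze)_i\bigr)\le\ell(n)\bigl(1+n\ln|\mathsf D|-\ln\ell(n)\bigr).$$

Thus the series has a summable majorant with explicit tail bounds, and this majorant depends on $Q$ only through $\ell$.

2. By Proposition 3.5, there is an exact network $Q'$ with $c(Q')<q$. Choose finite rational networks $Q^{(n)}$, $n\ge2$, with the same $\ell$, such that

$$Q^{(n)}_x\le(1-\tfrac1n)\,Q'_x\qquad\text{and}\qquad Q_x^{(n)}\to Q'_x\quad\text{entrywise}.$$

Since $\Lambda\Phi\ge0$, the network $Q^{(n)}$ satisfies (11) with $\theta=1-1/n$. By monotonicity, $c(Q^{(n)})\le c(Q')$. By dominated convergence, $Q^{(n)}[z]\to Q'[z]$, so every $\Delta_i(z)$ tends to zero. The majorant from part 1 shows that the series in (10) tends to zero as well. Take $Q=Q^{(n)}$ with $n$ large. □

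**Theorem 3.7 (computability).** *There is an algorithm that, given a finite rational HMM of a process $X_{\mathbb Z}$ and an integer $K\ge1$, returns a rational number $q$ and a program for the rational transition probabilities of a generator $G$ with the following property. For a suitable $\pi$, the pair $(G,\pi)$ is an HMM of $X_{\mathbb Z}$ and*

$$q<C_g(X)\le H(\pi)<q+1/K .$$

*Proof.* For a finite rational network, every entry on either side of (4) is a positively recognizable function of $z\in\mathsf D^+$. For the right-hand side this follows from (3) and $\Lambda\tau_z\Phi=\widehat\tau_z\Lambda\Phi$. Proposition A.2, applied to each entry, gives a terminating test for pairs $(Q,\theta)$. It accepts whenever (11) holds, and it accepts only admissible networks.

Run through all triples $(Q,\theta,q)$ of a finite rational network, a rational $\theta\in\,]0,1[$ and a rational $q$, interleaving the computations. For each triple, run the test. If it accepts, try to verify $c^+(Q)<q+1/K$ by Lemma 3.6, and $C_g(X)>q$ by Proposition 2.2. As soon as both succeed for some triple, return $q$ and the generator of the completion of $Q$.

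The output is correct by Lemma 3.3. To see that the search stops, take a rational $q$ with $C_g(X)-1/K<q<C_g(X)$ and apply part 2 of Lemma 3.6 to $q+1/K$. □

**Remark.** The invariant distribution is not needed to run the generator. Started in any $\nu\in\Pi$, it produces $X_{\mathbb N}$ exactly.

# 4 Could the construction be simpler?

The algorithm returns an infinite generator, has no useful time bound, and relies on the polyhedral cone of a finite HMM. We show that each of these features reflects a real obstruction.

## 4.1 Masking a process

Identify $\mathsf A:=\{\mathtt a,\mathtt b,\mathtt c,\mathtt d\}$ with the field $\mathbb F_4$. Let $X_{\mathbb Z}$ be a stationary $\mathsf A$-valued process. Let $Z_t$, $t\in\mathbb Z$, be uniform on $\mathbb F_4^r$, independent of each other and of $X_{\mathbb Z}$. The *$r$-masking* of $X_{\mathbb Z}$ is

$$Y_t:=(Z_t,X'_t),\qquad X_t':=X_t+\langle Z_{t-1},Z_t\rangle ,$$

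where $\langle\cdot,\cdot\rangle$ is the standard bilinear form. Since $X_t$ is a function of $(Y_{t-1},Y_t)$, every HMM of $Y_{\mathbb Z}$ also carries a copy of $X_{\mathbb Z}$. The next lemma says that a small memory has little control over this copy.

**Lemma 4.1 (small memories produce all words).** *For every $K\ge1$ there is $r=r(K)$ with the following property. Let $(G,\pi)$ be an HMM of the $r$-masking of some process $X_{\mathbb Z}$, with $H(\pi)\le K$. Then there is a set $\mathsf H\subseteq\mathsf M\times\mathsf M$ such that the events*

$$\mathcal H_{[s,t]}:=\{(M_{u-1},M_u)\in\mathsf H\text{ for }s\le u\le t\}$$

*satisfy, for all $n$ and all $z\in\mathsf A^n$,*

$$\mathbb P(\mathcal H_{[0,n]})\ge e^{-K}\bigl(\tfrac9{10}\bigr)^{n+1},\tag{12}$$

$$\bigl(\tfrac29\bigr)^n\le\mathbb P(X_{[1,n]}=z\mid M_{\mathbb Z})\le\bigl(\tfrac5{18}\bigr)^n\qquad\text{on }\mathcal H_{[0,n]}.\tag{13}$$

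*In particular, every word has positive probability under $X_{\mathbb Z}$.*

*Proof.* Put $\gamma:=\exp(-20Ke^K)$ and choose $r$ with $2^r\ge72/\gamma$. Let $\mathsf H$ be the set of values that $(M_0,M_1)$ takes with probability at least $\gamma$. Since $H(M_0,M_1)\le2K$,

$$\mathbb P\bigl((M_0,M_1)\notin\mathsf H\bigr)\le\frac{2K}{\ln(1/\gamma)}=\frac{e^{-K}}{10}.$$

Some state $o$ has $\pi(o)\ge e^{-K}$. In one cycle from $o$ to its first return, the expected number of visits to a state $m$ is at most $\pi(m)/\pi(o)$. The expected number of steps outside $\mathsf H$ in such a cycle is therefore at most $\frac1{10}$. Requiring that $M_{-1}=o$ and that the next $n+1$ cycles contain no such step gives (12).

Now condition on a path $M_{\mathbb Z}$ in $\mathcal H_{[0,n]}$. The variables $Y_t$ become independent, and for $0\le t\le n$ the point probabilities of $Z_t$ are at most $4^{-r}/\gamma$. Let $t<n$ and condition further on $X_{[1,t]}=z_{[1,t]}$. Assume inductively that the resulting distribution $p$ of $Z_t$ is bounded by $\frac92\,4^{-r}/\gamma$. This holds for $t=0$.

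Let $\chi\colon\mathbb F_4\to\{\pm1\}$ be a non-trivial additive character, and put $p'(\zeta'):=\mathbb E[\chi(X'_{t+1})1_{\{Z_{t+1}=\zeta'\}}]$. The matrix $(\chi(\langle\zeta,\zeta'\rangle))_{\zeta,\zeta'}$ has orthogonal rows, so its operator norm is $2^r$. Since $Y_{t+1}$ is independent of $Y_{[0,t]}$,

$$|\mathbb E\,\chi(X_{t+1})|=\Bigl|\sum_{\zeta,\zeta'}p(\zeta)\,p'(\zeta')\,\chi(\langle\zeta,\zeta'\rangle)\Bigr|\le2^r\|p\|_2\|p'\|_2\le\sqrt{\tfrac92}\ \frac{2^{-r}}\gamma<\frac1{27}.$$

By Fourier inversion, each value of $X_{t+1}$ has probability within $\frac34\cdot\frac1{27}=\frac1{36}$ of $\frac14$, that is, between $\frac29$ and $\frac5{18}$. Conditioning on $X_{t+1}=z_{t+1}$ therefore increases the point probabilities of $Z_{t+1}$ by a factor of at most $\frac92$. This completes the induction and proves (13). □

## 4.2 Processes with rare patterns

Let $\kappa\colon\{\mathtt a,\mathtt b\}^*\to[0,\infty[$ satisfy

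$$\|\kappa-1\|:=\sum_w3^{-|w|}\,|\kappa(w)-1|\le1 .$$

For $z\in\{\mathtt a,\mathtt b,\mathtt c\}^*$, put $\widetilde\kappa(z):=\kappa(w)$ if $w$ is the part of $z$ after its last $\mathtt c$, and $\widetilde\kappa(z):=1$ if $z$ contains no $\mathtt c$. Define

$$F(z):=\frac{4^{-|z|-1}\,\widetilde\kappa(z)}{1+s},\qquad s:=\sum_w4^{-|w|-1}(\kappa(w)-1).$$

Since $\sum_z4^{-|z|-1}=1$ and $|s|\le\frac14$, this is a probability distribution. Its mean length is finite. Let $X^\kappa$ be the stationary concatenation of independent blocks $z\mathtt d$, with $z$ drawn from $F$, and let $Y^\kappa$ be its $r$-masking. A word $\mathtt cw\mathtt d$ with $w\in\{\mathtt a,\mathtt b\}^*$ can occur only at the end of a block. So there is a constant $C>0$ with

$$\mathbb P\bigl(X^\kappa_{[1,|w|+2]}=\mathtt cw\mathtt d\bigr)=C\,4^{-|w|}\kappa(w).\tag{14}$$

**Lemma 4.2 (a cheap generator).** *If $\kappa\ge1$ and $\|\kappa-1\|\le\vartheta$ for some $\vartheta\in\,]0,1]$, then*

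$$C_g(Y^\kappa)\le3\vartheta\bigl(8+\ln(4^r/\vartheta)\bigr).$$

*Proof.* Concatenate independent *pieces* of two kinds. With probability $1/(1+s)$, a piece is *plain* and consists of one uniform letter of $\mathsf A$. The *special* pieces are:

- the letters $\mathtt a,\mathtt b,\mathtt c$, each with probability $s/(4(1+s))$;
- the words $\mathtt cw\mathtt d$, each with probability $4^{-|w|-2}(\kappa(w)-1)/(1+s)$.

These probabilities sum to one. Each of $\mathtt a,\mathtt b,\mathtt c$ occurs as a one-letter piece with probability $\frac14$, and $\mathtt d$ does so with probability $1/(4(1+s))$. Every $\mathtt d$ ends a piece. A block $z\mathtt d$ consists of one-letter pieces, except that its last piece may be of the form $\mathtt cw\mathtt d$. Adding the two cases gives probability $F(z)$. Hence the stationary concatenation of the pieces is $X^\kappa$.

We generate $Y^\kappa$ with the following states. The state at time $t$ is $o$ if position $t+1$ is a plain piece. Otherwise it is $(y,Z_t)$, where $y$ is the part of the special piece from position $t+1$ on.

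In state $(y,Z_t)$, the generator draws $Z_{t+1}$, emits the masking of the first letter of $y$, and removes that letter. In state $o$, it emits a uniform symbol $(Z_{t+1},X'_{t+1})$. This is correct, because a plain letter is uniform and independent of everything else, and hence so is its masked value. When a piece is finished, the generator draws the kind of the next piece and, if it is special, its word.

There are at most $4^{n+r}$ states with $|y|=n$. Their total stationary probability is at most the probability that a piece is special and has length at least $n$, which is at most $\vartheta(3/4)^n$. Using (1) and $\Psi(\pi(o))\le1$, we obtain

$$H(\pi)\le\sum_{n\ge1}\vartheta\bigl(\tfrac34\bigr)^n\Bigl(1+\ln\frac{4^r}\vartheta+n\ln\frac{16}3\Bigr)\le3\vartheta\Bigl(8+\ln\frac{4^r}\vartheta\Bigr).\qquad\square$$

**Lemma 4.3 (finite descriptions).**

1. *If $\kappa$ is recognizable, one can compute a rational OOM of $Y^\kappa$.*
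2. *If $\kappa$ is positively recognizable, one can compute a finite rational HMM of $Y^\kappa$, in polynomial time for fixed $r$.*
3. *If $\kappa=g^2$ with $g$ recognizable, then $Y^\kappa$ has a quantum generator.*

*Proof.* It suffices to treat $X^\kappa$. In each of the three model classes, the masking is implemented by adding a classical register that holds $Z_t$.

1. A representation of $\widetilde\kappa$ needs two additional states. One accepts the words without $\mathtt c$. The other reads an arbitrary prefix and passes, on a letter $\mathtt c$, to the representation of $\kappa$. Thus $4^{-|z|-1}\widetilde\kappa(z)=\beta B_z\omega$, and we take this representation minimal.

Every entry of $B_z$ is then a fixed linear combination of values $F(z'zz'')$, so $\sum_zB_z$ converges absolutely. Its sum is the rational matrix $J:=(I-B_{\mathtt a}-B_{\mathtt b}-B_{\mathtt c})^{-1}$. After dividing $\omega$ by $\beta J\omega=1+s$, we have $F(z)=\beta B_z\omega$. Put

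$$B_{\mathtt d}:=\omega\beta,\qquad u:=\beta J,\qquad h:=J\omega .$$

Both $u$ and $h$ are fixed by $\sum_{x\in\mathsf A}B_x$, and $uh$ is the mean block length. Summing over the unseen parts of the first and last block shows that $X^\kappa$ has word probabilities $uB_wh/(uh)$.

2. Instead of minimizing, delete the states that lie on no accepting path of positive weight. Again $\sum_zB_z$ converges, and now $h>0$. The matrices $\operatorname{diag}(h)^{-1}B_x\operatorname{diag}(h)$ and the vector $u\operatorname{diag}(h)/(uh)$ form an HMM. All steps take polynomial time.

3. Define $\widetilde g$ from $g$ as $\widetilde\kappa$ was defined from $\kappa$. Then $F=f^2$ with $f(z):=2^{-|z|-1}\widetilde g(z)/\sqrt{1+s}$. The functions $z\mapsto f(z'z)$ span a finite-dimensional space of square-summable functions on $\{\mathtt a,\mathtt b,\mathtt c\}^*$. On this space put

$$(E_x\psi)(z):=\psi(xz)\quad(x\neq\mathtt d),\qquad E_{\mathtt d}\psi:=\psi(\emptyset)f,$$

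where $\emptyset$ is the empty word. Then $\sum_x\|E_x\psi\|^2=\|\psi\|^2$. Started in the unit vector $f$, these operators emit independent blocks with distribution $F$. A limit point of the time averages of the density matrix gives the stationary version. □

## 4.3 Finite versus countable generators

**Theorem 4.4 (finite generators can be arbitrarily wasteful).** *For every $K\ge1$ there is a process $Y_{\mathbb Z}$ with a finite rational HMM such that $C_g(Y)<1/K$, while every finite HMM of $Y_{\mathbb Z}$ has entropy greater than $K$.*

*Proof.* Let $r=r(K)$. For an integer $L\ge1$, put

$$\kappa(\mathtt a^i\mathtt b^j):=2^{i-j}+2^{j-i}\qquad\text{for }i,j\ge L,$$

and $\kappa:=1$ on all other words. This function is positively recognizable and at least one, and $\|\kappa-1\|\to0$ as $L\to\infty$. By Lemmas 4.2 and 4.3, for large $L$ the process $Y:=Y^\kappa$ has a finite rational HMM and satisfies $C_g(Y)<1/K$.

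Suppose that $Y$ has a finite HMM of entropy at most $K$. Then $M'_t:=(M_t,Z_t)$ is the state process of a finite HMM of $X:=X^\kappa$. Put

$$A_i:=\{X_{[-i,0]}=\mathtt c\mathtt a^i\},\qquad B_j:=\{X_{[1,j+1]}=\mathtt b^j\mathtt d\}.$$

For each value $m$ of $M'_0$ with positive probability, define

$$f_m(s):=\sum_{i\ge L}\mathbb P(A_i,\ M'_0=m)\,s^i,\qquad g_m(t):=\sum_{j\ge L}\mathbb P(B_j\mid M_0'=m)\,t^j .$$

These are rational functions with non-negative Taylor coefficients. Write $\phi_\lambda(s):=\sum_{i\ge L}(s/\lambda)^i$, a rational function whose only pole is $\lambda$. The Markov property and (14) give

$$\sum_mf_m(s)\,g_m(t)=C\bigl(\phi_2(s)\phi_8(t)+\phi_8(s)\phi_2(t)\bigr).\tag{15}$$

We claim that, for every $m$, at least one of $f_m$ and $g_m$ has radius of convergence at least $8$. Call $m$ *bad* otherwise. By Pringsheim's theorem, both radii of a bad state are poles. Denote them by $s_m,t_m$, and the orders of the poles by $\alpha_m,\beta_m$. If bad states exist, let $(s_*,-\alpha,t_*,-\beta)$ be the lexicographic minimum of their tuples $(s_m,-\alpha_m,t_m,-\beta_m)$.

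In (15), take the Laurent coefficient of $(s_*-s)^{-\alpha}$, and then that of $(t_*-t)^{-\beta}$. The right-hand side gives zero, because $s_*,t_*<8$. A state that contributes on the left has poles at $s_*$ and $t_*$ of orders at least $\alpha$ and $\beta$. It is therefore bad, and by minimality its tuple is $(s_*,-\alpha,t_*,-\beta)$. Its two coefficients are then leading coefficients, and they are positive because the series have non-negative terms. At least one state contributes. This contradiction proves the claim.

Now apply Lemma 4.1. By the Markov property,

$$\mathbb P\bigl(A_i\cap B_i\cap\mathcal H_{[-i-1,i+1]}\bigr)=\sum_m\mathbb P\bigl(A_i\cap\mathcal H_{[-i-1,0]},\ M_0'=m\bigr)\;\mathbb P\bigl(B_i\cap\mathcal H_{[1,i+1]}\mid M'_0=m\bigr).$$

Both factors in each summand are $O((5/18)^i)$ by (13). For the second factor, drop the condition on $X_1$ and bound the conditional probability by the unconditional one divided by $\mathbb P(M_0'=m)$. By the claim, one of the two factors is also $O(7^{-i})$. The finite sum is therefore $O((5/126)^i)$.

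On the other hand, (12) and (13) with $n=2i+2$ show that the left-hand side is at least $e^{-K}5^{-2i-3}$. This is impossible for large $i$, because $5/126<1/25$. □

**Remark.** By Proposition 2.2, this process has a generator of minimal entropy. Every such generator has infinitely many states.

## 4.4 Hardness and undecidability

**Theorem 4.5 (limits of computability).** *For every $K\ge1$ there is a finite alphabet over which the problem of distinguishing $C_g<1/K$ from $C_g>K$ is*

1. *PSPACE-hard, if the process is given by a finite rational HMM;*
2. *undecidable, if the process is given by a rational OOM. This holds even under the promise that the OOM describes a stationary process with a quantum generator.*

*Proof.* Fix $r=r(K)$, and fix $\vartheta\le\frac12$ so small that the bound in Lemma 4.2 is less than $1/K$. Let $f\colon\{\mathtt a,\mathtt b\}^*\to\mathbb N_0$ be recognizable. From its representation we obtain an integer $B\ge1$ of polynomial bit length with $f(w)\le B^{|w|+1}$. Let $L$ be the least integer with $2B3^{-L}\le\vartheta$. Define

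$$\iota(x_1\cdots x_n):=\mathtt a^Lx_1^L\cdots x_n^L,\qquad\kappa(\iota(w)):=f(w),$$

and put $\kappa:=1$ outside the image of $\iota$. Then

$$\|\kappa-1\|\le\sum_{n\ge0}2^nB^{n+1}3^{-L(n+1)}\le\vartheta .$$

To represent $\kappa$, replace each transition in the representation of $f$ by a path of length $L$, prepend a path for $\mathtt a^L$, and add a deterministic automaton for the complement of the image of $\iota$. This takes polynomial time and preserves non-negativity.

If $f$ has no zero, then $\kappa\ge1$, and $C_g(Y^\kappa)<1/K$ by Lemma 4.2. If $f$ has a zero, then $X^\kappa$ has a forbidden word by (14). In this case $C_g(Y^\kappa)>K$, by Lemma 4.1 and Proposition 2.2.

1. Let $f(w)$ be the number of accepting runs on $w$ of a non-deterministic finite automaton. Then $f$ is positively recognizable, and it has no zero exactly if the automaton accepts every word. Deciding this is PSPACE-hard over two letters [Meyer and Stockmeyer, 1972]. Part 2 of Lemma 4.3 completes the reduction.

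2. It is undecidable whether a function $g(w)=\alpha A_w\omega$ on $\{\mathtt a,\mathtt b\}^*$, given by integer matrices and vectors, has a zero. This is a standard consequence of Post's correspondence problem [Salomaa and Soittola, 1978, Section II.12]. Take $f=g^2$. Then $\kappa$ is the square of the recognizable function obtained from $g$ by the same encoding. Parts 1 and 3 of Lemma 4.3 complete the reduction. □

**Remark.** Since $K$ is arbitrary, both statements apply to approximation within any fixed additive error and any fixed factor.

# 5 Conclusions

For a process given by a finite HMM, the memory needed for generation can be computed, and an exact generator that comes arbitrarily close to it can be constructed. This requires the countable state sets admitted in [Löhr and Ay, 2009a], because the infimum over finite generators can be arbitrarily far from the true value.

The construction does not extend to OOMs. Their minimal dimension is a matter of linear algebra, but the classical memory needed to generate their output cannot be approximated by any algorithm. The same holds for the classical memory needed to simulate a finite-dimensional quantum generator.

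Several questions remain. We have no upper bound on the running time in Theorem 3.7 to compare with the PSPACE lower bound. The alphabets in Section 4 grow with the gap $K$. We also do not know whether the infimum over finite generators is computable, or whether it can differ from $C_g$ for a process with a finite $\varepsilon$-machine.

# A Appendix: Comparing automata with exponential slack

A *distance automaton* is a finite automaton whose transitions have costs in $\mathbb N_0\cup\{\infty\}$. It assigns to a word the least total cost of an accepting path. We use the following result.

**Theorem A.1 ([Colcombet and Daviaud, 2016]).** *There is an algorithm that, given a rational $\epsilon>0$ and functions $f,g$ computed by distance automata, always halts, answers "yes" if $f\le(1-\epsilon)g$, and answers "no" if $f\not\le g$.*

**Proposition A.2 (comparison test).** *There is a terminating algorithm that, given positively recognizable functions $f,g$ on $\mathsf D^+$ and a rational $\theta\in\,]0,1[$, accepts if $f(z)\le\theta^{|z|}g(z)$ for all $z$, and rejects if $f(z)>g(z)$ for some $z$.*

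*Proof.* After adding an initial and a final state, we have $f(z)=A_z(1,2)$ and $g(z)=B_z(1,2)$, with non-negative matrices of a common size $n$. Multiplying all these matrices by the same small rational number does not affect the problem, so we may assume that they are substochastic.

Put $C:=\lceil1+\log_2n\rceil$ and choose $L$ with $\theta^L\le2^{-2C-1}$. Check $f\le g$ directly on the words shorter than $L$. Every other word is a concatenation of words of lengths between $L$ and $2L-1$, and we use these as the letters of a new alphabet.

Let $\widehat f$ be computed by the distance automaton with initial state $1$, final state $2$, and cost $\lceil-\log_2A_u(i,j)\rceil$ for going from $i$ to $j$ on the new letter $u$. Define $\widehat g$ likewise. Consider a sequence of $r\ge1$ new letters with concatenation $z$. It labels at most $n^r$ paths from $1$ to $2$, so on this sequence

$$-\log_2f(z)\le\widehat f\le-\log_2f(z)+Cr,$$

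and the same holds for $g$. The function $\widehat g+Cr$ is also computed by a distance automaton. On the empty sequence, all these automata have the value $\infty$.

If $\widehat g+Cr\le\widehat f$ everywhere, then $f\le g$ on all words of length at least $L$. If $f(z)\le\theta^{|z|}g(z)$ for all $z$, then

$$\widehat g+Cr\le-\log_2f(z)-(2C+1)r+2Cr\le\widehat f-r\le(1-1/W)\,\widehat f,$$

where $W\ge2$ bounds the finite transition costs of $\widehat f$. So it suffices to apply Theorem A.1 to $\widehat g+Cr$ and $\widehat f$, with $\epsilon=1/W$. □
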